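# The Accuracy of Recursive List Programs Obtained by Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a non-recursive target predicate, unfolding and clause removal can express every hypothesis that Covering can build by resolution. We ask how close they come when the target predicate is recursive. The overly general hypothesis is the program that enumerates lists using two or more recursive clauses, and unfolding uses the current program. Examples are random lists with independent elements and geometrically distributed length of mean $n$. It is shown that after $t$ unfoldings, however chosen, adding an element to the front of a list changes its classification with probability $O(\ln t\ln\ln t/n)$. It follows that, for every regular target, the least attainable error tends to the least error of a rule that inspects only the end of the list, provided that $t\to\infty$ and $\ln t\ln\ln t=o(n)$. For lists of even length, the best advantage over guessing is within a constant factor of that given by rote learning. For a family of targets that depend only on the last element, with uniformly distributed elements and no word classes, the least error on long lists is determined up to a factor $\ln t$. In that setting, the largest mean number of elements consumed by a recursive call is $(e^\gamma+o(1))\log_q t$, where $q$ is the alphabet size and $\gamma$ is Euler's constant.

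## 1 Introduction

An overly general logic program can be specialised either by collecting resolvents of its clauses or by unfolding it and removing clauses. Boström and Idestam-Almquist [3] formalise these strategies as Covering and Divide-and-Conquer, and prove that every non-recursive hypothesis of the first kind is equivalent to one of the second. Divide-and-Conquer cannot handle recursive target predicates. They point out, however, that recursive hypotheses can still be reached by unfolding and removal, as is done in [2]. This raises the question of how good such hypotheses can be, whatever strategy guides the search:

**Given:** a recursive overly general hypothesis, a target, a distribution of examples and a number $t$.

**Find:** the least error of a hypothesis obtainable by clause removal and at most $t$ unfoldings upon recursive literals.

We study this problem for the two programs for word sequences that underlie the grammar experiment in [3], with and without word classes. For these programs, the difficulty with recursion turns out to lie in the hypothesis space itself, so that no better search strategy can remove it.

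The closest earlier result is due to Nienhuys-Cheng and de Wolf [8]. They show that some solvable specialisation problems have no solution by unfolding and removal, and they restore completeness with stronger operators. That result concerns exact solutions, and does not bound the error of approximate ones. Cohen [4] proves hardness results for learning recursive programs, which concern the cost of finding a hypothesis. The bounds below concern the existence of a hypothesis, and need no complexity assumptions.

Several of our tools have classical origins. Unfolding a list program is a finite variant of Lazard elimination [9], and the counting in Lemma 1 is of the kind used for codes with bounded synchronisation delay [7, 1]. Euler's constant arises as it does in Mertens' theorem and its analogue for closed orbits [10]. Lemma 5 is a form of the weight argument of Friedman [5]. To our knowledge, the resulting bounds on unfolding are new.

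Section two describes the hypotheses as trees. Section three presents the general results, and section four gives sharper bounds in two domains. Section five discusses the assumptions. All proofs are in the appendices.

## 2 Unfolding a Recursive Hypothesis

### 2.1 The Hypothesis Spaces

Let $A$ be an alphabet of $q$ letters, partitioned into non-empty classes $A_1,\dots,A_r$, where $r\ge2$. The overly general hypothesis $O$ is:

```
p([]).
p([X|Xs]):- c1(X), p(Xs).
...
p([X|Xs]):- cr(X), p(Xs).
```

The background predicates consist of the facts `cj(a)` for $a\in A_j$, and are never changed. Unfolding all class literals gives the *flat* program, which has one clause `p([a|Xs]):- p(Xs)` for each letter. By the *flat case* we mean that all classes are singletons.

As in [3, 11], unfolding upon a literal replaces a clause by its resolvents upon that literal with the clauses of the current program. Let $\mathcal H_t$ be the set of hypotheses obtainable from $O$ by removal and unfolding, with at most $t$ unfoldings upon the recursive literal. Unfoldings upon class literals are not counted. A *Covering hypothesis* is any finite set of clauses derived from $O$ by resolution with clauses of $O$ and the background facts.

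**Example** Over the letters `a` and `b`, the lists of even length are defined by the Covering hypothesis:

```
p([]).
p([a,a|Xs]):- p(Xs).     p([a,b|Xs]):- p(Xs).
p([b,a|Xs]):- p(Xs).     p([b,b|Xs]):- p(Xs).
```

Unfolding the flat program, first in the clause for `a` and then in the clause for `b`, gives:

```
p([]).   p([a]).   p([b]).   p([b,a]).
p([a,a|Xs]):- p(Xs).     p([a,b|Xs]):- p(Xs).
p([b,b|Xs]):- p(Xs).
p([b,a,a|Xs]):- p(Xs).   p([b,a,b|Xs]):- p(Xs).
```

The recursive clause for `b,a` has been skipped, because the first step used up the clause for `a`. ■

### 2.2 Hypotheses as Trees

We identify lists with words, and a hypothesis with the set of words it accepts and with the indicator function of that set.

Removals can be postponed to the end, since unfolding a clause in a subprogram gives a subset of what the same step gives in the whole program. Consider therefore a program obtained by unfolding alone. Each recursive clause consumes a set of words of one length, which is a product of classes and singletons. Let $Z$ be the union of these sets, and let $P$ be the set of words accepted by the non-recursive clauses. Initially $Z=A$, and $P$ contains only the empty word.

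Unfolding upon a class literal splits the set of a clause and changes neither $Z$ nor $P$. Unfolding upon the recursive literal of a clause that consumes $U$ has the effect

$$Z:=(Z\setminus U)\cup UZ,\qquad P:=P\cup UP .$$

By induction, different clauses have disjoint sets, and $Z$ and $P$ are the leaves and the inner nodes of a finite tree in which each inner node has one child per letter. The step attaches a copy of the whole tree at every leaf in $U$. Inner nodes remain inner nodes, so the successively unfolded sets $U_1,\dots,U_t$ are pairwise disjoint. If fewer than $t$ steps are made, the remaining $U_i$ are taken to be empty.

Every word has a unique factorisation $b_1\cdots b_ky$ with *blocks* $b_i\in Z$ and a *remainder* $y\in P$. After removal, the hypothesis is

$$H=(Z\setminus R)^*\,Y\qquad\text{for some } R\subseteq Z,\ Y\subseteq P .$$

Starting from the flat program, any single leaf can be unfolded, and every choice of $R$ and $Y$ is available.

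Identify a set of words with its formal sum, in non-commuting letters. A step multiplies both $P$ and $1-Z$ on the left by $1+U$. Hence

$$P=(1+U_t)\cdots(1+U_1),\qquad 1-Z=P\,(1-A). \tag{1}$$

### 2.3 Measuring Accuracy

Fix a probability distribution $\mu$ that is positive on every letter. A *random list* has independent letters drawn from $\mu$, and has length $k\geq0$ with probability $\delta x^k$, where

$$\delta=\frac1{n+1},\qquad x=1-\delta .$$

Its mean length is $n$. Such a list is generated by running $O$ with random choices of clauses.

The *error* of $H$ for a target $L\subseteq A^*$ is the probability that $H$ and $L$ disagree on a random list. Let $\mathrm{opt}_L(t,n)$ be the least error in $\mathcal H_t$.

Throughout, $t\ge3$ and $n\ge1$. Implied constants may depend on the classes, on $\mu$ and on $L$, but not on $t$, $n$ or $H$. We write $\lambda=\max_j\mu(A_j)$, so that $\lambda<1$.

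## 3 Theoretical Analysis

### 3.1 The Length of a Recursive Step

Let $\bar\ell$ be the mean length of the first block of an infinite random word. On long lists, this is the factor by which unfolding reduces the number of recursive calls. For a program with only one recursive clause, each unfolding doubles this factor (cf. [6]). With two or more recursive clauses, every sequence of $t$ unfoldings gives

$$\bar\ell\le(e^\gamma+o(1))\log_{1/\lambda}t .$$

In the flat case with uniform $\mu$, always unfolding a shortest clause attains the bound. This is proved in Appendix A.

### 3.2 Sensitivity to the First Element

The program reads a list from the front, but its verdict hardly depends on where the reading starts. For every $H\in\mathcal H_t$, a random list $w$ and an independent random letter $a$,

$$\Pr[H(aw)\ne H(w)]=O\!\left(\frac{\ln t\,\ln\ln t}{n}\right).$$

The reason is that the factorisations of $aw$ and $w$ soon reach a common block boundary. Identity (1) shows that they can stay apart only along a word in $U_1^*\cdots U_t^*P$, and long words of this form are rare. This is proved in Appendix B.

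### 3.3 Regular Targets

Every Covering hypothesis defines a regular language. Let $L$ be any regular language, given by its minimal complete deterministic automaton. Let $\pi$ be the long-run average distribution of the state on random input. For a word $w$, let $g(w)$ be the probability that $w$ is accepted from a state drawn from $\pi$. Define

$$e_m=\mathbb E_{w\sim\mu^m}\min\{g(w),1-g(w)\},\qquad e(L)=\lim_{m\to\infty}e_m .$$

Thus $e_m$ is the least error, on very long lists, of a rule that sees only the last $m$ elements. The main result, proved in Appendix C, is that for some $\kappa>0$ depending on $L$ and $\mu$,

$$-O\!\left(\frac{\ln t\ln\ln t}{n}\right)\ \le\ \mathrm{opt}_L(t,n)-e(L)\ \le\ O\!\left(t^{-\kappa}+\frac{\ln t\ln\ln t}{n}\right).$$

On long lists, the least error therefore approaches $e(L)$ at least at a polynomial rate, and then stays there as long as $\ln t=o(n/\ln n)$. This plateau extends almost to the point where rote learning takes over: $e^{O(n)}$ unfoldings give any fixed positive error, by turning all lists of length $O(n)$ into facts.

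Furthermore, $e(L)=0$ exactly when some word takes all recurrent states of the automaton to the same state.

## 4 Two Domains

### 4.1 Lists of Even Length

This target has a Covering hypothesis with $r^2+1$ clauses, while $e(L)=1/2$. Here the factor $\ln\ln t$ can be removed. For $t\ge q$,

$$\tfrac12-\mathrm{opt}_L(t,n)=\Theta\!\left(\min\left\{1,\frac{\ln t}{n}\right\}\right),$$

and this order is attained by a hypothesis consisting of facts only (Appendix D).

Consequently, suppose a learner uses unfolding and removal, and makes a number of unfoldings polynomial in the size of its training set. To reach a fixed error below $1/2$, it needs a training set of size $e^{\Omega(n)}$.

### 4.2 The Class of the Last Element

Consider the flat case with uniform $\mu$. Let $S\subset A$ have $s$ letters, where $2\le s\le q/2$, and let the target be the lists that end in a letter of $S$. A Covering hypothesis consists of the $q$ recursive clauses of the flat program and the facts `p([a])` for $a\in S$.

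Here $e(L)=0$. Put $\theta=\ln q/\ln s$. For $n\ge\ln t$, it is shown in Appendix D that

$$\Omega\!\left(\frac{t^{1-\theta}}{(\ln t)^{\theta+1}}\right)\le \mathrm{opt}_L(t,n)\le O\!\left(\frac{t^{1-\theta}}{(\ln t)^{\theta}}\right).$$

So the convergence in section 3.3 is in general no faster than polynomial. For $q=2s$ the exponent $\theta-1$ equals $1/\log_2s$, which can be arbitrarily small.

In both domains the error is positive for every $t$ once $n$ is large. Hence neither Covering hypothesis is equivalent to a hypothesis obtained by unfolding and removal.

## 5 Concluding Remarks

For list programs with at least two recursive clauses, we have determined the limiting accuracy that unfolding and removal can reach on each regular target when $\ln t=o(n/\ln n)$. It is the accuracy obtainable from the end of the list alone. The equivalence with Covering, which holds for non-recursive hypotheses, thus fails for recursive ones even approximately.

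Two assumptions are essential. If there is only one recursive clause, as for the predicate `nat` in [3], a single unfolding yields the lists of even length. If resolvents may be taken with the original clauses instead of the current ones, then $r$ steps yield them. The limitation comes from having several recursive clauses, each of which is lost when it is unfolded.

We do not know whether the factor $\ln\ln t$ in section 3.2 can be removed, nor the best exponent $\kappa$ for a general regular target.

## Appendix A

This appendix bounds the weight of the words of each length that can be unfolded, and derives the result of section 3.1.

For a set of words $W$, put $W(z)=\sum_{w\in W}\mu(w)z^{|w|}$, where $\mu(w)$ is the product of the letter probabilities. A random list lies in $W$ with probability $\delta W(x)$.

Write $U_i(z)=p_iz^{\ell_i}$. Since $U_i$ is contained in a product of classes, $p_i\le\lambda^{\ell_i}$. Let

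$$\omega_k=\sum_{i:\,\ell_i=k}p_i,\qquad Z(z)=\sum_k\zeta_kz^k .$$

The $U_i$ are disjoint, so $\omega_k\le1$. From (1),

$$P(z)=\prod_i(1+p_iz^{\ell_i}),\qquad 1-Z(z)=(1-z)P(z). \tag{2}$$

Write $\ln P(z)=\sum_{k\ge1}\alpha_kz^k$, which converges for $|z|<1/\lambda$.

**Lemma 1** *For every $k\ge1$:*

*a) $\alpha_k\le 1/k-\zeta_k$, and $\alpha_k=1/k$ if no leaf has length at most $k$;*

*b) $|\alpha_k|\le t\lambda^k$;*

*c) $\omega_k+\zeta_k\le 1/k+\lambda^{k/2}/(1-\lambda)=O(1/k)$.*

**Proof** By (2),

$$\sum_{j\ge1}\frac{Z(z)^j}{j}=-\ln(1-Z(z))=\sum_{k\ge1}\Big(\frac1k-\alpha_k\Big)z^k . \tag{3}$$

Every term on the left has non-negative coefficients, and a) follows.

The $i$th factor of $P(z)$ contributes $\pm(\ell_i/k)\,p_i^{k/\ell_i}$ to $\alpha_k$ if $\ell_i$ divides $k$, and nothing otherwise. This gives b).

The factors with $\ell_i=k$ contribute $\omega_k$. Those with $\ell_i=d\le k/2$ contribute at most $\omega_d\lambda^{k-d}\le\lambda^{k-d}$ in absolute value. Summing over $d$ and using a) gives c). ■

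**Theorem 2** *As $t\to\infty$, every program obtained from $O$ by at most $t$ recursive unfoldings and no removals has $\bar\ell\le(e^\gamma+o(1))\log_{1/\lambda}t$. In the flat case with uniform $\mu$, some such program has $\bar\ell=(e^\gamma+o(1))\log_qt$.*

**Proof** The first block is longer than $j$ exactly when the first $j$ letters form an inner node. Hence $\bar\ell=P(1)$. By Lemma 1, for every $m$,

$$\ln\bar\ell\le\sum_{k\le m}\frac1k+\frac{t\lambda^{m+1}}{1-\lambda}.$$

Taking $m=\lceil\log_{1/\lambda}(t\ln t)\rceil$ gives $\ln\bar\ell\le\ln m+\gamma+o(1)$.

In the flat uniform case, take $m=\lfloor\log_qt\rfloor$ and unfold shortest leaves until none has length at most $m$. By Lemma 1c, the number of steps is $t'=\sum_{k\le m}q^k\omega_k=O(q^m/m)$, which is at most $t$ for large $t$. Now $\alpha_k=1/k$ for $k\le m$, and Lemma 1b applied with $t'$ gives $\sum_{k>m}|\alpha_k|=O(1/m)$. Thus $\ln\bar\ell=\ln m+\gamma+o(1)$. ■

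## Appendix B

This appendix proves the result of section 3.2. Put

$$h=\left\lceil\frac{4+\ln t}{\ln(1/\lambda)}\right\rceil ,$$

so that $h=\Theta(\ln t)$, $t\lambda^h\le1$ and $e^{1/h}\le\lambda^{-1/4}$.

Let $a_1a_2\cdots$ be an infinite random word. Divide it into blocks twice, once starting at $a_1$ and once starting at $a_2$. Let $T$ be the first common boundary, that is, the least $j\ge1$ for which both $a_1\cdots a_j$ and $a_2\cdots a_j$ lie in $Z^*$ (and $T=\infty$ if there is none).

**Lemma 3** $\mathbb ET=O(\ln t\ln\ln t)$.

**Proof** Suppose $T>m\ge1$. Let $w=a_1\cdots a_m$, and let $y$ be its remainder. The word $a_2\cdots a_m$ has a different remainder, since otherwise $m-|y|$ would be a common boundary. The coefficient of $w$ in $(1-A)Z^*y$ is therefore $1$. By (1),

$$(1-A)Z^*=P^{-1}=(1+U_1)^{-1}\cdots(1+U_t)^{-1}.$$

Expanding the inverses shows that $w\in U_1^*\cdots U_t^*P$. With $z=e^{1/h}$, it follows that

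$$\Pr[T>m]\,z^m\le P(z)\prod_i\frac1{1-p_iz^{\ell_i}}=P(z)^2\prod_i\frac1{1-p_i^2z^{2\ell_i}} .$$

The last product is $O(1)$, because each $p_i^2z^{2\ell_i}$ is at most $\lambda^{3/2}$ and

$$\sum_ip_i^2z^{2\ell_i}\le\sum_k\omega_k(\lambda z^2)^k\le\sum_k\lambda^{k/2}.$$

For $k\le h$, convexity gives $z^k\le1+(e-1)k/h$. So by Lemma 1,

$$\ln P(z)\le\sum_{k\le h}\frac{z^k}k+t\sum_{k>h}(\lambda z)^k\le\sum_{k\le h}\frac1k+(e-1)+\frac{e}{1-\lambda^{3/4}} .$$

Thus $P(z)=O(h)$ and $\Pr[T>m]=O(h^2e^{-m/h})$.

In the sum $\mathbb ET=\sum_{m\ge0}\Pr[T>m]$, bound the terms with $m\le2h\ln h$ by $1$. The remaining terms add up to $O(h)$. ■

**Theorem 4** *Let $H\in\mathcal H_t$, let $w$ be a random list of mean length $n$, and let $a$ be an independent letter drawn from $\mu$. Then $\Pr[H(aw)\ne H(w)]=O(\ln t\ln\ln t/n)$.*

**Proof** Write $aw=a_1\cdots a_N$, where $N$ is independent of the letters and $\Pr[N=j]=\delta x^{j-1}$ for $j\ge1$. Then $\Pr[N<T]\le\delta\,\mathbb ET$.

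Suppose $N\ge T$. Conditionally on this event and on $a_1\cdots a_T$, the word $a_{T+1}\cdots a_N$ is a random list, and it is factorised in the same way in $aw$ and in $w$. The verdicts can differ only if both of the following hold:

i) one of the two factorisations has a block in $R$ ending at or before $T$;

ii) $a_{T+1}\cdots a_N$ has no block in $R$.

Put $\rho=R(x)$ and $f=\delta P(x)$. By (2), $f=1-Z(x)$, and also $f\le\delta\bar\ell$. The conditional probability of ii) is

$$\frac{\delta P(x)}{1-Z(x)+\rho}=\frac f{f+\rho}.$$

Fix one of the two factorisations of the infinite word, and let $K$ be its number of blocks up to $T$. Its blocks are independent and identically distributed. The event $K\ge k$ depends only on the letters preceding its $k$th block. Wald's identity therefore gives $\bar\ell\,\mathbb EK\le\mathbb ET$.

The probability that $K\ge k$, that the $k$th block lies in $R$, and that $N\ge T$ is at most

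$$\Pr[K\ge k]\sum_{b\in R}\mu(b)\Pr[N\ge|b|]=\Pr[K\ge k]\,\frac\rho x .$$

Sum over $k$ and over the two factorisations. Since $x\ge1/2$,

$$\Pr[H(aw)\ne H(w)]\le\delta\,\mathbb ET+\frac{2\,\mathbb ET}{\bar\ell}\cdot\frac\rho x\cdot\frac f{f+\rho}\le5\delta\,\mathbb ET .$$

Lemma 3 completes the proof. ■

## Appendix C

This appendix proves the result of section 3.3.

Let $M_w$ be the transition matrix of a word $w$ in the minimal automaton of $L$, and let $M=\sum_a\mu(a)M_a$. Let $\iota$ be the row vector indicating the initial state, and $F$ the column vector indicating the accepting states. Then

$$\pi=\lim_{m\to\infty}\frac1m\sum_{k<m}\iota M^k,\qquad L(w)=\iota M_wF,\qquad g(w)=\pi M_wF .$$

We have $\pi M=\pi$. Since all states are reachable, $\pi$ is positive exactly on the recurrent states. Since $g(w)=\sum_a\mu(a)g(aw)$ and $\min\{g,1-g\}$ is concave in $g$, the sequence $e_m$ is non-increasing. In particular, $e(L)$ exists.

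**Lemma 5** *Let $v$ be a word that maximises the Euclidean norm of $\pi M_v$. Then $g(uvy)=g(vy)$ for all words $u$ and $y$.*

**Proof** There are finitely many matrices $M_w$, so $v$ exists. For each $k$,

$$\pi M_v=\sum_{|u|=k}\mu(u)\,\pi M_{uv}.$$

This is a convex combination, with positive weights, of vectors whose norms are at most that of $\pi M_v$. By strict convexity of the squared norm, they all equal $\pi M_v$. ■

**Theorem 6** *Let $O$ have $r\ge2$ classes, let lists be distributed as in section 2.3, and let $L$ be regular. There are constants $C,\kappa>0$ such that, for all $t\ge3$ and $n\ge1$, with $\Delta=\ln t\ln\ln t/n$,*

$$e(L)-C\Delta\ \le\ \mathrm{opt}_L(t,n)\ \le\ e(L)+Ct^{-\kappa}+C\Delta .$$

*Moreover, $e(L)=0$ if and only if some word takes all recurrent states of the minimal automaton to one state.*

**Proof** *Replacing $L$ by $g$.* Each vector $\iota-\iota M^k$ lies in the row space of $I-M$, and hence so does $\iota-\pi$. Write $\iota-\pi=\eta(I-M)$ and put $\psi(w)=\eta M_wF$. The function $\psi$ is bounded, and

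$$L(w)-g(w)=\psi(w)-\sum_a\mu(a)\psi(aw).$$

Let $H\in\mathcal H_t$ and $\varphi=1-2H$. For a random list $w$ and a random letter $a$,

$$\mathbb E[\varphi\cdot(L-g)]=\mathbb E[\varphi(w)\psi(w)]-\mathbb E[\varphi(w)\psi(aw)].$$

By Theorem 4, replacing $\varphi(w)$ by $\varphi(aw)$ in the last term changes it by $O(\Delta)$. The two terms then differ by $O(\delta)$, since $aw$ is distributed as a random list conditioned on being non-empty. The error of $H$ is $\mathbb E[H+\varphi L]$, and hence

$$\text{error of }H=\mathbb E[H+\varphi g]+O(\Delta). \tag{4}$$

Here $H+\varphi g$ equals $g$ where $H=0$ and $1-g$ where $H=1$.

By Lemma 5, $e_m-e(L)$ is at most the probability that a random word of length $m$ avoids $v$ as a factor. This probability decreases exponentially in $m$. Therefore

$$e(L)\le\mathbb E\min\{g,1-g\}=\sum_m\delta x^me_m\le e(L)+O(\delta). \tag{5}$$

*Lower bound.* This follows at once from (4) and (5).

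*Upper bound.* We may assume $t>|v|$, by enlarging $C$. Start from the flat program. As long as some leaf is a proper prefix of $v$, unfold it. After at most $|v|$ steps, some leaf $b$ begins with $v$. Let $D$ be the set of the other leaves at that point.

Next, unfold leaves in $D\cup D^2\cup\dots\cup D^k$ until none is left. No word is unfolded twice, so this takes at most $(|D|+1)^k$ steps. Choose the largest $k$ with $(|D|+1)^k\le t-|v|$.

Throughout this phase, every leaf lies in $D^+$ or in $D^*b$. At the end, the leaves in $D^+$ form a prefix-free set $W$, each member of which has a prefix in $D^k$. Hence

$$W(1)\le(1-\mu(b))^k=O(t^{-\kappa}),\qquad \kappa=\frac{-\ln(1-\mu(b))}{\ln(|D|+1)} .$$

Take $R=\emptyset$ and $Y=\{y\in P: g(by)\ge1/2\}$. If the last block of $w$ lies in $D^*b$ and the remainder is $y$, then $g(w)=g(by)$ by Lemma 5. So $H+\varphi g=\min\{g,1-g\}$ at $w$.

A random list has no block with probability $\delta P(x)$, which is $O(\Delta)$ by Theorem 2. By (2), its last block lies in $W$ with probability

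$$\frac{\delta\,W(x)P(x)}{1-Z(x)}=W(x)\le W(1).$$

The upper bound now follows from (4) and (5).

*The case $e(L)=0$.* If some word merges all recurrent states, then the maximum in Lemma 5 is $1$, so $\pi M_v$ is concentrated on one state. Then $g\in\{0,1\}$ on all words containing $v$, and $e(L)=0$.

Otherwise, $\pi M_v$ is positive on two states. By minimality, some word $y$ is accepted from exactly one of them, so $0<g(vy)<1$. Lemma 5 then gives $e(L)\ge\mu(vy)\min\{g(vy),1-g(vy)\}>0$. ■

## Appendix D

This appendix proves the results of section 4.

**Theorem 7** *Let $O$ have $r\ge2$ classes, and let $L$ be the set of lists of even length. For $t\ge\max\{3,q\}$ and $n\ge1$,*

$$\tfrac12-\mathrm{opt}_L(t,n)=\Theta(\min\{1,\ln t/n\}).$$

**Proof** A random list has even length with probability $1/(1+x)\ge1/2$. Let $Z'=Z\setminus R$. The error of $H=Z'^*Y$ is

$$\frac1{1+x}-\mathbb E\big[(-1)^{|w|}H(w)\big]=\frac1{1+x}-\frac{\delta\,Y(-x)}{1-Z'(-x)} .$$

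We have both $1-Z'(-x)\ge1-Z(-x)-R(x)$ and $1-Z'(-x)\ge1-Z'(x)\ge R(x)$. Adding these inequalities and using (2) gives

$$1-Z'(-x)\ge\tfrac12(1+x)P(-x)>0 .$$

Also $|Y(-x)|\le P(x)$. By Lemma 1,

$$\frac{P(x)}{P(-x)}=\exp\Big(2\sum_{k\text{ odd}}\alpha_kx^k\Big)\le\exp\Big(2\sum_{k\le h,\ k\text{ odd}}\frac1k+O(1)\Big)=O(h).$$

So the error is at least $1/2-O(\ln t/n)$, and it is of course non-negative.

Conversely, let $k\ge1$ be the largest integer with $q+\dots+q^k\le t$, so that $k=\Theta(\ln t)$. In the flat program, unfold leaves of length at most $k$ until none is left. Keep only the facts of even length at most $k$. The error is at most $x^{k+1}/(1+x)\le x^k/2$, and $1-x^k=\Theta(\min\{1,k/n\})$. ■

**Theorem 8** *Consider the flat case with uniform $\mu$. Let $L=A^*S$, where $S\subset A$ and $2\le s=|S|\le q/2$, and let $\theta=\ln q/\ln s$. There are constants $c,C>0$ such that, for $t\ge3$ and $n\ge\ln t$,*

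$$c\,t^{1-\theta}(\ln t)^{-\theta-1}\le\mathrm{opt}_L(t,n)\le C\,t^{1-\theta}(\ln t)^{-\theta}.$$

**Proof** Let $V\subset A$ be any set of $s$ letters, and let $Z_V=Z\cap V^+$. Unfolding a leaf outside $V^+$ does not change $Z_V$. Unfolding a leaf in $V^+$ acts on $Z_V$ as an unfolding over the alphabet $V$. Thus Lemma 1 and (3) apply to $Z_V$, with the uniform distribution on $V$ and $\lambda=1/s$.

*Lower bound.* Let $\beta=\sum_{u\in Z_V}(x/q)^{|u|}$. Since $Z_V$ is prefix-free, $\beta\le s/q\le1/2$. Let $k$ be the least positive integer with $s^k\ge2tk$. Then $s^k=O(t\ln t)$ and $k=O(\ln t)$, so $x^k\ge e^{-k/n}=\Omega(1)$.

Evaluate (3), over $V$, at $z=xs/q$. All terms on the right are non-negative. Keeping only the $k$th and using Lemma 1b gives

$$2\beta\ge-\ln(1-\beta)\ge\Big(\frac{s^k}k-t\Big)\Big(\frac xq\Big)^k\ge t\,x^k(s^k)^{-\theta}=\Omega\big(t^{1-\theta}(\ln t)^{-\theta}\big).$$

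A random list lies in $Z^*Z_V$ with probability $\delta\beta/(1-Z(x))=\beta/P(x)$. By Theorem 2, this is at least some

$$\tau=\Omega\big(t^{1-\theta}(\ln t)^{-\theta-1}\big).$$

If $Y$ does not contain the empty word, take $V=S$. The lists in $Z^*Z_V$ are then positive and rejected, so the error is at least $\tau$.

If $Y$ contains the empty word, take $V\subseteq A\setminus S$. The lists in $Z^*Z_V$ are then negative, and each is accepted unless it has a block in $R$. So either the error is at least $\tau/2$, or a random list has a block in $R$ with probability at least $\tau/2$. A list with such a block is rejected. The part following its first such block is again a random list, which ends in a letter of $S$ with probability $xs/q\ge s/(2q)$. In the second alternative, the error is therefore at least $\tau s/(4q)$.

*Upper bound.* We may assume that $t$ is large. Unfold leaves in $S^+$ of length at most $k$ until none is left. By Lemma 1c over $S$, this takes $O(s^k/k)$ steps, so $t$ steps permit a value of $k$ with $s^k=\Theta(t\ln t)$. Every leaf then lies in $S^+$ or in $S^*(A\setminus S)$.

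Keep all recursive clauses, and keep the facts that end in a letter of $S$. The only misclassified lists are those in $Z^*Z_S$. By Lemma 1c over $S$, their probability is at most

$$\sum_{u\in Z_S}q^{-|u|}=\sum_{j>k}O(1/j)\,(s/q)^j=O\big((s/q)^k/k\big)=O\big(t^{1-\theta}(\ln t)^{-\theta}\big).$$

■
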